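# A Short Proof of the Equivalence of Two Relaxations for Minimum Connectivity Interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pavlikov (2018) showed that, on a connected undirected graph with $n\ge 3$ nodes and $m$ edges, a formulation of pairwise connectivity interdiction with $O(nm)$ constraints has the same linear relaxation value as the exponentially large path formulation. This paper gives a short, self-contained proof. In one direction, an arbitrary path is cut at the last neighbor of its first node. In the other, a single variable is lowered. No optimal paths are needed. The proof also covers the elimination of degree-one nodes from the relaxation, a step that the original argument assumes.

**Keywords:** critical nodes, network interdiction, linear programming relaxation

## 1. Introduction

Let $G=(V,E)$ be a connected simple undirected graph with $n\ge3$ nodes and $m$ edges, and let $k\ge 0$ be a budget. The minimum pairwise connectivity problem asks for at most $k$ nodes whose deletion leaves as few connected pairs as possible. A variable $x_i$ records the deletion of node $i$. A single variable $u_{ij}=u_{ji}$ records whether the distinct nodes $i$ and $j$ remain connected.

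All paths below are simple. For a path $P$, write $x(P)=\sum_{t\in V(P)}x_t$, with both ends included. The linear relaxation of the path formulation (Di Summa et al., 2011) is

$$\min\ \sum_{\{i,j\}\subseteq V}u_{ij}\tag{1.1}$$

subject to

$$u_{ij}\ge 1-x(P),\qquad \{i,j\}\subseteq V,\ P\text{ an }i\text{–}j\text{ path},\tag{1.2}$$

$$u_{ij}\ge0,\qquad \{i,j\}\subseteq V,\tag{1.3}$$

$$\sum_{i\in V}x_i\le k,\qquad x\in[0,1]^V.\tag{1.4}$$

For fixed $x$, each variable $u_{ij}$ is subject only to its own lower bounds, none of which exceeds 1. The value is therefore unchanged if one adds $u_{ij}\le1$, or uses ordered pairs and halves the objective, as in Pavlikov (2018).

Arulselvan et al. (2009) modeled the problem with $O(n^3)$ triangular constraints. Dinh and Thai (2011a) reduced their number to $O(nm)$, and Veremyev et al. (2014) eliminated the nodes of degree one. Pavlikov (2018) then kept only the constraints indexed by "essential" neighbors. His Proposition 3.1 states that the resulting model has the same relaxation value as (1.1)–(1.4). That is the result we reprove.

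Pavlikov's proof, the only earlier one known to us, works with a minimum-weight path for each pair of nodes. Dinh and Thai (2011b, Theorem 2) used a related shortest-path argument for modularity maximization. Salemi and Buchanan (2020) compare path-based and recursive models for a distance-bounded variant of the problem.

Section 2 states the compact model. Section 3 proves the equivalence and compares the proof with the original. Section 4 gives concluding remarks.

## 2. Smaller Problem Formulations

Call a node of degree one a *leaf*, and let $W$ be the set of the other nodes. Since $G$ is connected and $n\ge3$, the neighbor of every leaf belongs to $W$. For $i\in W$, let $w(i)$ be the number of leaves adjacent to $i$, and let $\tilde N(i)$ be the set of neighbors of $i$ in $W$. Put

$$X=\{x \mid x\text{ satisfies (1.4) and }x_\ell=0\text{ for every leaf }\ell\},$$

$$f(x,u)=\sum_{\{i,j\}\subseteq W}(1+w(i))(1+w(j))\,u_{ij}+\sum_{i\in W}\binom{w(i)+1}{2}(1-x_i).\tag{2.1}$$

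For distinct nonadjacent $i,j\in W$, the *essential neighborhood* $N(i,j)$ consists of the nodes $h\in\tilde N(i)$ for which some $h$–$j$ path avoids both $i$ and $\tilde N(i)\setminus\{h\}$. In each such pair, *select* the end $i$ with $|N(i,j)|\le|N(j,i)|$, taking the smaller index in a tie.

The relaxation **P2** of Pavlikov's improved triangular formulation minimizes $f(x,u)$ over $x\in X$ and $u\ge0$ subject to

$$u_{ij}\ge1-x_i-x_j,\qquad i,j\in W\text{ adjacent},\tag{2.2}$$

$$u_{ij}\ge u_{hj}-x_i,\qquad i,j\in W\text{ nonadjacent},\ i\text{ selected},\ h\in N(i,j).\tag{2.3}$$

There are at most $n\sum_{i\in W}|\tilde N(i)|\le 2nm$ constraints (2.3), so **P2** has $O(nm)$ constraints in total.

Finally, let **R** be the path relaxation with the leaves eliminated: minimize $f(x,u)$ over $x\in X$ subject to (1.2) and (1.3) for the pairs in $W$.

## 3. Equivalence of the Linear Relaxations

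**Proposition 3.1** (Pavlikov, 2018). *For every connected graph with $n\ge3$ nodes and every $k\ge0$, the path relaxation (1.1)–(1.4) and the relaxation **P2** have the same optimal value.*

*Proof.* All three linear programs are feasible (take $x=0$ and $u=1$) and have nonnegative objectives, so their optima are attained. Parts 1 and 2 show that **P2** and **R**, which share an objective, have the same value. Part 3 shows that **R** has the value of (1.1)–(1.4).

**1. Every feasible solution of P2 is feasible for R.** We prove (1.2) for all paths $P$ with ends $i,j\in W$, by induction on the length of $P$. If $i$ and $j$ are adjacent, it follows from (2.2) and $x\ge0$.

Otherwise, let $i$ be the selected end. Traverse $P$ from $i$ to $j$, let $h$ be the **last** neighbor of $i$ encountered, and let $Q$ be the part of $P$ from $h$ to $j$. The node $h$ is interior to $P$, so it lies in $W$. The path $Q$ avoids $i$ and all other neighbors of $i$, so $h\in N(i,j)$. By (2.3) and induction,

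$$u_{ij}\ \ge\ u_{hj}-x_i\ \ge\ 1-x(Q)-x_i\ \ge\ 1-x(P).$$

**2. Every optimal solution of R is feasible for P2.** Constraints (2.2) are among (1.2). Let $i,j,h$ be as in (2.3). For every $h$–$j$ path $Q$, the set $V(Q)\cup\{i\}$ is connected and thus contains an $i$–$j$ path. Constraint (1.2) for that path gives

$$u_{ij}+x_i\ \ge\ 1-x(Q).$$

Hence the nonnegative number $u_{ij}+x_i$ satisfies every constraint that **R** places on $u_{hj}$. Since $u_{hj}$ has a positive coefficient in $f$, optimality forces $u_{hj}\le u_{ij}+x_i$, which is (2.3).

**3. Eliminating the leaves preserves the value.** Take a feasible solution of (1.1)–(1.4) and a leaf $\ell$ with neighbor $i$. Replace $(x_\ell,x_i)$ by $(0,\min\{1,x_i+x_\ell\})$ and keep $u$. This preserves (1.4). Every path in (1.2) that contains $\ell$ also contains $i$, so each $x(P)$ either does not decrease or ends up at least 1. Thus (1.2) is preserved as well. Doing this for every leaf, we may assume $x\in X$.

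Now group each $i\in W$ with its $w(i)$ leaves. As leaves have weight zero, the $(1+w(i))(1+w(j))$ pairs between the groups of $i$ and $j$ have exactly the lower bounds of $u_{ij}$. Each of the $\binom{w(i)+1}{2}$ pairs inside the group of $i$ is joined by a unique path, which gives the bound $1-x_i\ge0$. Setting every variable to its largest lower bound shows that (1.1) and (2.1) have the same minimum over $u$ for each $x\in X$. $\square$

**Comparison with the original proof.** Pavlikov's proof begins by identifying the path relaxation with **R**, so all of it corresponds to Parts 1 and 2 above. It proceeds in four steps:

- solve **R** explicitly for fixed $x$, by choosing an optimal path for every pair;
- prove an auxiliary statement that deleting the first node of an optimal path leaves an optimal path;
- bound the solutions of **P2** from below, by induction along these optimal paths;
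- substitute the explicit solution into (2.3).

We keep his two-sided comparison and the use of induction on path length. Our induction, however, runs over arbitrary paths, so nothing about optimality has to pass to a subpath. Part 2 is the familiar shortest-path triangle inequality, applied directly to an optimal solution. The explicit solution and the auxiliary statement are then unnecessary.

Choosing the last neighbor also settles a point that the original induction leaves open. That induction uses the constraint indexed by the second node of an optimal path, and this node need not be essential. For example, let $G$ consist of the triangles $\{1,2,3\}$ and $\{3,4,5\}$, and let $x=0$. The path $1,2,3,5$ is optimal, but $N(1,5)=\{3\}$. The original argument can be repaired by breaking ties in favor of paths with fewer nodes. In Part 1, the node $h$ is essential by construction.

Part 3 is a fractional version of the leaf reduction of Veremyev et al. (2014). It is included because the reduction for the integer problem does not by itself imply the one for the relaxation.

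## 4. Conclusion

Once leaves are eliminated, the equality of the two relaxation values rests on two facts. Every path between nonadjacent nodes $i$ and $j$ passes through an essential neighbor of $i$, and a path from a neighbor of $i$ stays connected when $i$ is added. The proof never uses the rule that selects an end of each pair, so Proposition 3.1 holds for any such rule.

## References

Arulselvan, A., Commander, C. W., Elefteriadou, L., Pardalos, P. M., 2009. Detecting critical nodes in sparse graphs. Computers and Operations Research 36, 2193–2200.

Di Summa, M., Grosso, A., Locatelli, M., 2011. Complexity of the critical node problem over trees. Computers and Operations Research 38, 1766–1774.

Dinh, T. N., Thai, M. T., 2011a. Precise structural vulnerability assessment via mathematical programming. In: Proceedings of IEEE MILCOM 2011.

Dinh, T. N., Thai, M. T., 2011b. Finding community structure with performance guarantees in complex networks. arXiv:1108.4034.

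Pavlikov, K., 2018. Improved formulations for minimum connectivity interdiction problems. Computers and Operations Research, accepted manuscript, doi:10.1016/j.cor.2018.04.012.

Salemi, H., Buchanan, A., 2020. Solving the distance-based critical node problem. Optimization Online, preprint 7751.

Veremyev, A., Boginski, V., Pasiliao, E. L., 2014. Exact identification of critical nodes in sparse networks via new compact formulations. Optimization Letters 8, 1245–1259.
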